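# The minimum load of information gain by selection in randomly mating populations

Claude

*Autonomous unpublished manuscript*

In an asexual population, each bit of information gained by selection requires a bit of load. Recombination breaks this rule, and we determine the limit that replaces it. We consider an infinite, randomly mating haploid population without mutation that starts in linkage equilibrium. Fitnesses and recombination maps are arbitrary and may change in every generation. The least load that raises $n$ alleles from frequency $1/2$ to mean frequency $3/4$ within $T$ generations has order $\log^2(n/\log T)$, provided that $T\ge 2+\log_2 n$ and $n/\log T$ exceeds a constant. If also $\log T=o(\log n/\log\log n)$, the least load is $(\tfrac12+o(1))(\log_2 n)^2$ bits, and complete fixation costs the same. The sharp constant follows from a bound on information gain that does not depend on the number of loci. Load of order $\log^2 n$ can be achieved with a single crossover per meiosis or, using changing maps, on a constant fitness landscape.

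cost of selection | recombination | information theory | linkage | regret

Kimura (1) read Haldane's cost of selection (2) as the price of genetic information: an allele substitution accumulates equal amounts of information and load. McGee et al. (3) extended this relationship to arbitrary environmental change. They showed that the information gained by an asexual population never exceeds its regret, and hence never exceeds its mismatch load. They left recombining populations for future work.

For those populations the status of the cost has long been disputed. Truncation selection allows one death to advance many substitutions (4–6). Worden (7) argued that a limit of Kimura's kind nevertheless survives sexual reproduction, whereas MacKay (8) obtained a gain of order $\sqrt n$ bits per generation in a model with $n$ loci. Worden (9) has contested that model while acknowledging that his own derivation was not rigorous. The bounds of Hledík et al. (10) allow recombination, but they scale with population size and impose no constraint on an infinite population. Barton has emphasized that load arguments are difficult to carry over to sexual populations on arbitrary fitness landscapes (11, 12).

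We ask how much load is unavoidable when selection, epistasis and linkage are all as favorable as possible. The answer is quadratic in the logarithm of the information gained. Our main contribution is the lower bound, which makes no assumption of weak selection or weak linkage disequilibrium and permits recombination in every generation.

The matching constructions use the familiar idea of assembling a genotype from blocks, as in gene pyramiding (13) and modular fitness landscapes (14). Peng and He (15) recently bounded the number of births needed for such assembly when a breeder chooses the parents. Here mating is random, so bringing the right parents together must itself be paid for in load.

> **Significance.** Haldane's cost of selection is a sharp constraint without sex, but it can be evaded with sex. For infinite, randomly mating populations, we find how far the evasion can go. The cost of $n$ substitutions can fall from order $n$ to order $\log^2 n$. No fitness function or linkage map lowers this order within $\exp(n^{1-\varepsilon})$ generations, for any fixed $\varepsilon>0$.

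## Information Acquisition with Recombination

A genotype is $x\in\{0,1\}^n$, and we call allele 1 *favored*. In generation $t$, an offspring has two independent parents drawn from $p^{t-1}$. It takes a random set $A$ of loci from the first parent and the remaining loci from the second. The set $A$ is independent of the parents, and its law $r_t$ is the *recombination map*. Selection then acts through a fitness function $W_t\ge0$:

$$
R_tp=\sum_A r_t(A)\,p_A\otimes p_{A^c},\qquad
p^t=\frac{W_t\cdot R_tp^{t-1}}{\langle W_t\rangle}. \tag{1}
$$

Here $p_A$ is the marginal on $A$, and $\langle W_t\rangle>0$ is the mean under $R_tp^{t-1}$. Following ref. 3, information gain and mismatch load are

$$
I^T=D(p^T\|p^0),\qquad L=\sum_{t=1}^T\ell_t,\qquad
\ell_t=\log\frac{\max_xW_t(x)}{\langle W_t\rangle}. \tag{2}
$$

Logarithms are natural unless marked. Dividing by $\log 2$ converts either quantity to bits.

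Hindsight regret is $L$ minus the load of the best fixed composition. It is at most $L$, and it equals $L$ when one genotype is fittest in every generation. Without recombination, $I^T\le L$ (3).

Let $\mathcal L(n,T)$ be the infimum of $L$ over all choices of fitnesses and maps that start from the uniform distribution and, within $T$ generations, raise the mean frequency of the favored alleles to at least $3/4$.

## Linkage Makes Information Cheap

Call a block of loci *perfect* if it carries only favored alleles. A population can hold many different perfect blocks, each at low frequency, and join them in pairs.

**Proposition 1** (*SI Appendix, B.1*). *Let $n=2^d$. From the uniform distribution, all favored alleles can be fixed in $d+1$ generations with load at most $(d+1)(d+2)/2$ bits. The all-favored genotype is among the fittest throughout, so regret equals load.*

The information gained is $n$ bits. This construction changes both the fitnesses and the map over time. Either can be held fixed at the price of a constant factor.

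**Proposition 2** (*SI Appendix, B.2*). *Let $n=2^d$, and let every meiosis have one uniformly placed crossover. With suitable changing fitnesses, all favored alleles can be fixed from the uniform distribution in $d+1$ generations with load at most $d^2+(d+1)(d+2)/2$ bits.*

**Proposition 3** (*SI Appendix, B.3*). *For large $n$, there are a constant fitness function and a sequence of maps that take the uniform distribution to mean favored frequency at least $3/4$ within $1+\log_2n$ generations, with load $O(\log^2n)$.*

## Information Gain Remains Bounded by Load

In Proposition 1, doubling the blocks from size $b$ costs about $\log(n/b)$, because the right partner is rare. A cleverer scheme might first make the blocks common, or might exploit associations that do not resemble blocks at all. The following theorem limits every such scheme. Throughout, $C$ denotes an absolute constant whose value may change.

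**Theorem 1** (*SI Appendix, C*). *Let $p^0$ be in linkage equilibrium, with all allele frequencies in $[\alpha,1-\alpha]$, where $0<\alpha\le1/2$. Put $\Lambda=\log(2+T+L)$. For any number of loci and any sequences of fitnesses and maps,*

$$
I^T\le \log(1/\alpha)\,
\exp\!\Big(\sqrt{2L\log2}+C(L\Lambda)^{1/3}+C\Lambda\log(2+L)\Big). \tag{3}
$$

For fixed $\alpha$ and $T$ polynomial in $L$, this says that $L$ bits of load buy at most $2^{(1+o(1))\sqrt{2L}}$ bits of information. Proposition 1 attains that rate.

**Corollary** (*SI Appendix, C.4*). *If $T\ge2+\log_2n$ and $\log T=o(\log n/\log\log n)$, then*

$$
\mathcal L(n,T)=\big(\tfrac12+o(1)\big)(\log_2n)^2\ \text{bits}. \tag{4}
$$

*The same holds if complete fixation is required.*

## Time Is a Poor Substitute for Load

Mild truncation removes only extreme individuals, so selection can become more efficient by acting more slowly. Theorem 1 weakens over long periods, and a different argument is needed to measure this saving.

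**Theorem 2** (*SI Appendix, B.4 and D*). *There are absolute constants $c,C,m_0>0$ such that, whenever $T\ge2+\log_2n$ and $n/\log T\ge m_0$,*

$$
c\,\log^2\!\frac{n}{\log T}\;\le\;\mathcal L(n,T)\;\le\;C\,\log^2\!\frac{n}{\log T}. \tag{5}
$$

*The lower bound also holds from any linkage equilibrium in which every favored allele has frequency at most $1/2$.*

In this range, the number of alleles that can be substituted with load $L$ is $e^{\Theta(\sqrt L)}\log T$. It depends only logarithmically on the time available.

## Discussion

Table 1 collects the results. Recombination replaces Kimura's linear exchange between load and information with a stretched exponential one. The proofs share one mechanism. At any time, most of what individuals carry is too dispersed for selection to exploit quickly. The remainder is rare, and two rare pieces seldom meet under random mating.

**Table 1. Least load that raises $n$ alleles from frequency $1/2$ to mean frequency $3/4$** (for $T\ge2+\log_2n$ and fixed $\varepsilon>0$)

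| Maps | Fitnesses | Generations | Least load |
|---|---|---|---|
| No recombination | Arbitrary | Any | $\Theta(n)$ (refs. 1, 3) |
| Arbitrary | Arbitrary | $T\le n^{o(1/\log\log n)}$ | $(\frac12+o(1))(\log_2n)^2$ bits |
| Arbitrary | Arbitrary | $T\le e^{n/m_0}$ | $\Theta(\log^2(n/\log T))$ |
| One crossover, $n=2^d$ | Arbitrary | $T\le\exp(n^{1-\varepsilon})$ | $\Theta(\log^2n)$ |
| Arbitrary | Constant | $T\le\exp(n^{1-\varepsilon})$ | $\Theta(\log^2n)$ |

The constructions use strong, purpose-built epistasis. They show what cannot be excluded by load accounting alone, and they do not describe typical adaptation. The lower bounds are asymptotic, and the constants in Eq. 5 are not optimized. They apply to regret when one genotype is always fittest, but we claim no regret bound otherwise. Drift, mutation and population structure lie outside the model.

Two questions remain open. We have not shown that the constant $1/2$ persists over the whole range of Theorem 2. We also have not determined the least load when the map and the fitness function are both constant.

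## SI Appendix

### A. Preliminaries

For $z\in[0,\infty)^n$, write $z(S)=\sum_{i\in S}z_i$ and $|z|=\sum_iz_i$. All random variables take finitely many values.

**A.1. Histories.** Every generation of Eq. 1 satisfies

$$
p^t\le e^{\ell_t}R_tp^{t-1}\quad\text{pointwise}. \tag{6}
$$

Conversely, a step satisfying Eq. 6 is realized by $W_t=p^t/R_tp^{t-1}$ (with $0/0=0$), with load at most $\ell_t$. We call any sequence satisfying Eq. 6, with any finite set of alleles at each locus, a *history*. We write $L_t=\ell_1+\dots+\ell_t$. Three operations will be useful.

*Restriction.* Discarding loci preserves Eq. 6. A construction may therefore use extra loci.

*Labels.* At any time we may attach a label to each locus of each individual, with any joint law. Labels are inherited with their loci, and selection continues to act on the original type. The law of the labels is then a history with the same $\ell_t$. The mean of a nonnegative label is preserved by recombination and is multiplied by at most $e^{\ell_t}$ by selection.

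*Windows.* Suppose $q\le e^{\ell}p$ with $\ell=\ell'+\ell''>0$. Write $p=e^{-\ell}q+(1-e^{-\ell})\bar q$ and put $p'=e^{-\ell''}q+(1-e^{-\ell''})\bar q$. Then $p'\le e^{\ell'}p$ and $q\le e^{\ell''}p'$. Thus a generation can be split in two, the second part having no recombination. A history with $T$ generations and load $L$ can therefore be cut into $N$ windows, each with at most $T$ generations and load at most $L/N$.

**A.2. Pedigrees.** A pedigree at time 0 is the genotype of a founder, with law $P_0=p^0$. A pedigree at time $t$ consists of a set $A$ and two pedigrees at time $t-1$. Let $Q_t=r_t\otimes P_{t-1}\otimes P_{t-1}$.

Under $Q_t$, an individual of genotype $x$ survives with probability $e^{-\ell_t}p^t(x)/R_tp^{t-1}(x)$. Let $\chi_t$ indicate survival, and let $P_t$ be $Q_t$ conditioned on $\chi_t=1$. Survival has probability $e^{-\ell_t}$, and the genotype has law $p^t$ under $P_t$. We call the sets $A$ in a pedigree its *masks*.

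**A.3. Diffuse labels.** Let $b>0$ and $\kappa\in[0,\infty)^n$. A random $z\in[0,\infty)^n$ is *$(b,\kappa)$-diffuse* if

$$
\mathbb E\exp\frac{z(S)-\kappa(S)}{b}\le1\quad\text{for every set }S.
$$

For a number $K$, it is *$(b,K)$-diffuse* if this holds for some $\kappa$ with $|\kappa|\le K$. Informally, $b$ is the size of the blocks in which $z$ exceeds $\kappa$.

By Jensen's inequality, diffuseness implies $\mathbb E|z|\le K$ and survives an increase of $b$. Recombination preserves it, because the parents are independent. By convexity, the sum of a $(b_1,\kappa_1)$-diffuse and a $(b_2,\kappa_2)$-diffuse vector is $(b_1+b_2,\kappa_1+\kappa_2)$-diffuse, whatever their dependence.

Call $z$ *$B$-small* if $\mathbb Ee^{|z|/B}\le2$. This implies $\mathbb E|z|\le B$. If $z$ is 1-small, put $\rho_i=\mathbb E[z_i(e^{|z|}-1)/|z|]$. Convexity gives

$$
\mathbb Ee^{z(S)}-1\le\rho(S),\qquad|\rho|\le1. \tag{7}
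$$

In particular, $z$ is then $(1,1)$-diffuse.

The next lemma repairs the damage that selection does to diffuseness. It is an exponential-moment version of the density-restoring partition of Göös, Pitassi and Watson (16).

**Lemma 1.** *Let $z$ be $(b,\kappa)$-diffuse under $p$, let $q\le e^\lambda p$ be a probability law, and let $0<\gamma\le1$. If $z$ has law $q$, there is a jointly distributed set $U$ such that $v=z\mathbf 1_U$ is $4b(1+\lambda)/\gamma$-small and $z-v$ is $((1+\gamma)b,(1+\gamma)\kappa)$-diffuse.*

*Proof.* Put $\theta=1/b$ and $\theta'=\theta/(1+\gamma)$. Start with the measure $\nu=q$, and write $|\nu|$ for its mass. Choose $U$ maximizing

$$
F(S)=\int e^{\theta'z(S)-\theta\kappa(S)}d\nu .
$$

Let $\sigma$ be the largest multiple of $e^{\theta'z(U)}\nu$ that is at most $\nu$. Assign the set $U$ to the piece $\sigma$, replace $\nu$ by $\nu-\sigma$, and repeat. The support shrinks at each step, so finitely many pieces exhaust $q$.

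For each piece and each $S$,

$$
\frac1{|\sigma|}\int e^{\theta'z(S\setminus U)-\theta\kappa(S\setminus U)}d\sigma=\frac{F(S\cup U)}{F(U)}\le1 .
$$

This proves the claim about $z-v$. Since $F(U)\ge F(\emptyset)=|\nu|$ and $\nu\le e^\lambda p$,

$$
\frac1{|\sigma|}\int e^{(\theta-\theta')z(U)}d\sigma
=\frac{\int e^{\theta(z(U)-\kappa(U))}d\nu}{F(U)}\le\frac{e^\lambda}{|\nu|}.
$$

Apply Jensen's inequality to each piece and sum:

$$
\mathbb Ee^{(\theta-\theta')|v|/2}\le e^{\lambda/2}\sum\frac{|\sigma|}{\sqrt{|\nu|}}
\le e^{\lambda/2}\int_0^1\frac{dy}{\sqrt y}\le2^{1+\lambda}.
$$

As $\theta-\theta'\ge\gamma/(2b)$, one more use of Jensen's inequality completes the proof. ∎

### B. Constructions

For $n=2^d$, number the loci in binary from 0. A *level-$j$ block* consists of the $2^j$ loci that share all but the last $j$ digits. Let $A_j$ be the set of loci whose $j$th digit from the end is 0. Each level-$j$ block has one half in $A_j$ and the other half outside it. In B.1–B.3 we number the generations as stages $0,\dots,d$.

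**B.1. Proof of Proposition 1.** At stage $j$, give fitness 1 to genotypes with a perfect level-$j$ block and fitness 0 to the others. Stage 0 has no recombination and costs at most one bit. Stage $j\ge1$ uses the mask $A_j$.

Consider the permutations of loci that add a fixed binary string, digit by digit modulo 2. They preserve the fitnesses and the unordered pairs $\{A_j,A_j^c\}$, and hence the law of the population. They act transitively on the blocks of each level.

Before stage $j$, choose uniformly one perfect level-$(j-1)$ block in each parent. By symmetry, the choices are independent and uniform over the $h=2^{d-j+1}$ blocks. They are the two halves of a level-$j$ block, in the order that the mask transmits, with probability $(h/2)/h^2=1/(2h)$. Stage $j$ therefore costs at most $d-j+2$ bits. The total is at most $(d+1)(d+2)/2$ bits, and every final survivor is perfect. ∎

**B.2. Proof of Proposition 2.** Let $q^j$ be the law in which a uniformly chosen level-$j$ block is set to be perfect and all other loci are uniform. Then $q^0\le2p^0=2Rp^0$.

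Draw two parents from $q^{j-1}$. With probability $1/(2h(n-1))$, their chosen blocks are the left and right halves of a level-$j$ block and the crossover falls between the halves. On this event the offspring has law $q^j$. Thus $q^j\le2hn\,Rq^{j-1}$. By A.1, each stage $j\ge1$ costs at most $d$ bits more than the bound in B.1. ∎

**B.3. Proof of Proposition 3.** We let the genotype carry a clock. Put $k=\lceil3\log_2n\rceil$. Let $d$ be the largest integer with $2^{d+1}k^2\le0.9n$, and put $b=\lfloor0.9n/2^d\rfloor$. Then $d\le k/3$ and $2k^2\le b\le4k^2$.

Form $2^d$ groups of $b$ loci. These take the place of single loci in B.1, and they cover $(0.9-o(1))n$ loci. From the remaining loci form $d$ pairs of words, each word having $k$ loci. The *reading* of a genotype is the largest $j$ for which the two words of pair $j$ differ, or 0 if there is none. Let $W=1$ if the genotype has a perfect block whose level equals its reading, and $W=0$ otherwise.

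Stage 0 has no recombination. At stage $j\ge1$, the groups are divided by $A_j$ or its complement with equal probability. The second word of pair $j$ comes from the second parent, and all other loci outside the groups come from the first. The symmetry of B.1 still holds for the groups. Adding the same string to both words of a pair is also a symmetry, so each word stays uniformly distributed.

At stage 0, the survival probability is at least $2^{-kd-b}$. A survivor with positive reading has a perfect level-1 block. Such survivors therefore have frequency at most $2^{d-2b}2^{kd+b}\le2^{-k^2}$.

Suppose that at least half the population reads $j-1$ before stage $j$. As in B.1, with probability at least $1/(8n)$ an offspring has two such parents and a perfect level-$j$ block. Its reading is at most $j$, so it survives.

A reading above $j$ must come from a first parent with that reading. A reading below $j$ requires two independent uniform words to agree. By induction, the frequency of readings other than $j$ after stage $j$ is at most $(8n)^j2^{-k^2}+8n2^{-k}=o(1)$.

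After stage $d$, almost all individuals are perfect on every group. The load is at most $(kd+b)\log2+d\log(8n)=O(\log^2n)$. ∎

**B.4. Upper bound in Theorem 2.** Put $m=n/\log T$. If $m\ge\sqrt n$, use Proposition 1 with extra loci. Otherwise take $d=\lceil\log_2(6m)\rceil$, and add loci to obtain a multiple $n'\le2n$ of $2^d$.

We proceed through levels $j=0,\dots,d$. At level $j$, the $h=n'/2^j$ blocks are independent, and each is perfect with the same probability $\varphi$. While $\varphi<\varphi_j:=\frac34 2^{j-d}$, repeat two steps:

1. Remove the individuals with no perfect block. This has load $\ell=-\log(1-(1-\varphi)^h)$ and multiplies $\varphi$ by exactly $e^\ell$.
2. Recombine without selection along each binary digit of the block index in turn. This takes $O(\log n)$ generations, keeps the law of each block, and makes the blocks independent again.

Level 0 starts with $\varphi=1/2$, and level $j+1$ starts with $\varphi\ge\varphi_j^2$. Since $\varphi\le1$, each level costs $O(d)$, and the total load is $O(d^2)$.

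Each removal has load at least $(1-\varphi_j)^h\ge e^{-2\varphi_jh}\ge e^{-3n/2^d}\ge T^{-1/2}$. The number of generations is thus $O(d^2\sqrt T\log n)$. This is at most $T$, because $T\ge e^{\sqrt n}$ and $n$ is large. At the end $\varphi\ge3/4$. ∎

### C. Proof of Theorem 1

Fix $T$. Consider all histories of vectors $z\in[0,\infty)^n$, for all $n$, that start 1-small and have at most $T$ generations and load at most $L$. Let $g(L)$ be the larger of 1 and the supremum of the final value of $\mathbb E|z|$. By A.1, $g(L)\le e^L$. We first improve this bound and then apply it to information.

**C.1. Rare labels form blocks slowly.** Fix a real number $k\ge2$. Call a random variable $\xi$ *admissible* if, for some $c\ge0$, we have $\xi\ge-c$ and $\mathbb E(\xi+c)\le2^{-k}c$. For a nonnegative convex $\phi$ and $y>0$, the chord over $[-c,y]$ gives

$$
\mathbb E[\phi(\xi);\xi\le y]\le\phi(-c)+\frac{2^{-k}c}{y+c}\,\phi(y). \tag{8}
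$$

Define

$$
f(x)=\begin{cases}0,&x\le0,\\ x^k,&0\le x\le4,\\ 2^{kx/2},&x\ge4.\end{cases}
$$

This function is convex. For $x>0$, its one-sided derivatives satisfy $f'/f\ge\max(k/x,k/4)$. Moreover, $f(x)\ge2^{kx/2}$ for $x\ge2$, and $f(x)\le e^{kx}-1$ for $x\ge0$.

**Lemma 2.** *If $\xi$ and $\eta$ are independent and admissible, then $1+\mathbb Ef(\xi+\eta)\le(1+\mathbb Ef(\xi))(1+\mathbb Ef(\eta))$.*

*Proof.* Fix $x>0$, put $y=\min(x,2)$, and let $c$ be the constant for $\eta$. The properties of $f$ give $f(x+y)\le2^kf(x)$.

They also give $f(x-c)\le f(x)\,y/(y+c)$. For $x\le2$, this follows from $(1-c/x)_+^k\le1/(1+c/x)$. For $x>2$, it follows from $f(x-c)\le e^{-c/2}f(x)$.

Eq. 8 now yields

$$
\mathbb E[f(x+\eta);\eta\le\min(x,2)]\le f(x),
$$

which is trivial for $x\le0$. The same holds with $\xi$ and $\eta$ exchanged. In the remaining case both variables exceed 2, and $f(\xi+\eta)=2^{k(\xi+\eta)/2}\le f(\xi)f(\eta)$. Adding the three contributions proves the lemma. ∎

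**Lemma 3.** *Let $z$ start 1-small. After at most $T$ generations with load at most $\Delta$, it is $(2a,\ 2^k(T+1)g(\Delta)+2a)$-diffuse, where $a=ke^{\Delta/k}$.*

*Proof.* Write $\mathbb E_t$ for expectation at time $t$. Put $\kappa_i=2^k\max_t\mathbb E_tz_i$, so that $|\kappa|\le2^k(T+1)g(\Delta)$. At every time, each positive multiple of $z(S)-\kappa(S)$ is admissible. With $\rho$ from Eq. 7 and $a_t=ke^{L_t/k}$, we claim that

$$
1+\mathbb E_tf\big((z(S)-\kappa(S))/a_t\big)\le e^{\rho(S)}\quad\text{for all }S.
$$

At time 0, this follows from Eq. 7 and $f(x)\le e^{kx}-1$. Recombination preserves it, by Lemma 2 applied to each mask. Selection preserves it because $e^\ell f(e^{-\ell/k}x)\le f(x)$.

At the final time, let $\xi=(z(S)-\kappa(S))/a$, with admissibility constant $c$. By Eq. 8,

$$
\mathbb E[e^{\xi/2};\xi\le2]\le e^{-c/2}+\frac{e\,2^{-k}c}{2+c}\le1 .
$$

For $\xi>2$ we have $e^{\xi/2}\le f(\xi)$. Hence $\mathbb Ee^{\xi/2}\le e^{\rho(S)}$, so $z$ is $(2a,\kappa+2a\rho)$-diffuse. ∎

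**C.2. A recursion for $g$.**

**Lemma 4.** $\log g(L)\le\sqrt{2L\log2}+C(L\Lambda)^{1/3}+C\Lambda\log(2+L)$.

*Proof.* Cut the history into $N\le2+L$ windows of load at most $\Delta=L/N$. Suppose that $z$ is $(b,K)$-diffuse at the start of a window.

We maintain a decomposition of $z$ into heritable labels, consisting of a remainder and the parts removed so far. Initially the remainder is $z$. After each selection step, apply Lemma 1 to the remainder, with $\gamma=1/T$ and $\lambda=\Delta$. The remainder stays $(eb,eK)$-diffuse. At most $T$ parts are removed, and each is $B$-small when removed, with $B=4ebT(1+\Delta)$.

Apply Lemma 3 to each removed part, scaled by $1/B$, and add all the parts. With $\Gamma=25T^3(1+\Delta)$, the vector $z$ ends the window $(b',K')$-diffuse, where

$$
b'=\Gamma ke^{\Delta/k}b,\qquad K'=eK+\Gamma g(\Delta)2^kb+b'. \tag{9}
$$

We may choose any $k\ge2$ in each window.

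Start from $b_0=K_0=1$. Put $k_0=\sqrt{2L/\log2}+C_1N\Lambda$ and $M=2^{k_0}$, where $C_1$ is a large absolute constant. In window $j+1$, use $k_j=\log_2(M/b_j)$. By Eq. 9,

$$
k_{j+1}=k_j-\delta_j,\qquad\delta_j=\log_2(\Gamma k_j)+\frac{\Delta}{k_j\log2}.
$$

While $2\le k_j\le k_0$, we have $2k_j\delta_j\le\eta:=2k_0\log_2(\Gamma k_0)+2\Delta/\log2$.

Now $\log(\Gamma k_0)\le\log C_1+C\Lambda$ and $k_0^2-2L/\log2\ge k_0C_1N\Lambda$. A large enough $C_1$ therefore ensures that $k_0^2\ge N\eta+4$. Inductively, $k_j^2\ge k_0^2-j\eta$ and $\delta_j<k_j/2$ for $j<N$. Thus $k_j\ge2$ and $b_j\le M$ for all $j\le N$.

It follows that $K_{j+1}\le eK_j+(\Gamma g(\Delta)+1)M$. Since the final mean of $|z|$ is at most $K_N$,

$$
\log g(L)\le\sqrt{2L\log2}+\log g(L/N)+CN\Lambda. \tag{10}
$$

Iterate Eq. 10 with $N=2$ until the load is at most 1. For every $L'\le L$, this gives $\log g(L')\le C\sqrt{L'}+C\Lambda\log(2+L)$. Substituting this into Eq. 10 with $N=\max(1,\lceil(L/\Lambda^2)^{1/3}\rceil)$ proves the lemma. ∎

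**C.3. Information as a heritable label.** On pedigrees, let $\mathcal F_i$ be generated by all masks and all founders' alleles at loci $1,\dots,i$. Thus $\mathcal F_0$ records only the masks. Let $\mathcal F_{-1}$ be trivial.

Let $\pi_i^t$ be the conditional law of $x_i$ given $\mathcal F_{i-1}$ under $P_t$. Linkage equilibrium gives $\pi_i^0=p_i^0$. Because the parents are independent, the corresponding conditional law under $Q_t$ is $\pi_i^{t-1}$, evaluated at the parent that transmitted locus $i$.

Let $H$ be the Hellinger metric, $H^2(\mu,\mu')=1-\sum\sqrt{\mu\mu'}$. Let $z_i^t$ be the squared distance between these two conditional laws, and attach $z^t$ as a label at time $t$.

To bound this label we use the affinity martingale of Kakutani (17). Let $Z_i$ be the density of $P_t$ with respect to $Q_t$ on $\mathcal F_i$, and put

$$
\omega_i=\mathbb E_{P_t}\big[(Z_{i-1}/Z_i)^{1/2}\mid\mathcal F_{i-1}\big].
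$$

This is the Hellinger affinity between the two conditional laws of the next step of the filtration. Coarsening increases affinity, so $\omega_i\le1-z_i^t\le e^{-z_i^t}$ for $i\ge1$. Also $\omega_0\le1$. Successive conditioning gives

$$
1=\mathbb E_{P_t}\Big[Z_n^{-1/2}\prod_{i=0}^n\omega_i^{-1}\Big]\ge e^{-\ell_t/2}\,\mathbb E_{P_t}e^{|z^t|}.
$$

Hence $z^t$ is $(1+\ell_t)$-small when attached. Its inherited copy at time $T$ has mean total at most $(1+\ell_t)g(L)$.

Along the ancestral line of locus $i$, the triangle and Cauchy–Schwarz inequalities give $H^2(\pi_i^T,p_i^0)\le T\sum_tz_i^t$, where the labels are the inherited copies. The elementary inequality $r\log r-r+1\le C(1+\log_+r)(\sqrt r-1)^2$ gives $D(\pi\|p_i^0)\le C\log(1/\alpha)H^2(\pi,p_i^0)$.

Finally, $x_1,\dots,x_{i-1}$ are $\mathcal F_{i-1}$-measurable. The chain rule and convexity of divergence yield

$$
I^T\le\sum_i\mathbb E\,D(\pi_i^T\|p_i^0)\le C\log(1/\alpha)\,T(T+L)\,g(L).
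$$

Lemma 4 completes the proof. ∎

**C.4. Proof of the Corollary.** Proposition 1, with extra loci, gives the upper bound. If the mean favored frequency is at least $3/4$, superadditivity of divergence from a product law and Pinsker's inequality give $I^T\ge n/8$. We may assume $L=O(\log^2n)$. Both error terms in Eq. 3 are then $o(\log n)$, so $\sqrt{2L\log2}\ge(1-o(1))\log n$. ∎

### D. Lower Bound in Theorem 2

Define $u$ by $n=e^{7u}\log T$. By the choice of $m_0$, we may assume that $u$ exceeds any required absolute constant and that $\log T\ge1$. Put $\gamma=u^{-2}$ and $s=\lfloor e^{u/8}\rfloor$.

Consider a window with at most $T$ generations and load at most $u/8$, and count time from its start. Suppose that the genotype $x$ starts $(b,\kappa)$-diffuse, with $b\le e^{u/16}$. Its initial law is otherwise arbitrary. Write

$$
\xi_S=\frac{x(S)-(1+\gamma)\kappa(S)}{(1+\gamma)b}.
$$

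Call a set $S$ of at most $s$ loci *regular* if, at every time in the window, the law of $\xi_S$ is within total variation distance $e^{-u}$ of the law of some variable $\xi'$ with $\mathbb Ee^{\xi'}\le1$. Otherwise call it *irregular*.

**D.1. Irregular sets are few.** The next proof conditions on a few randomly chosen coordinates, an idea taken from the pinning lemma (18, 19). Here we pin those coordinates in all founders of a pedigree.

**Lemma 5.** *Some set $U$ of at most $ne^{-7u/8}$ loci meets every irregular set.*

*Proof.* Put $N=\lceil ne^{-u}\rceil$. It suffices to rule out $N$ disjoint irregular sets, since we can then take $U$ to be the union of a maximal disjoint family. Suppose that $S_1,\dots,S_N$ are disjoint and irregular.

*Choosing the pins.* Use pedigrees founded at the start of the window. For a set $\Pi$ of indices, let $\mathcal F_\Pi$ be generated by all masks and all founders' alleles on $\bigcup_{j\in\Pi}S_j$. Define the conditional mutual information, under $Q_t$,

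$$
c_t(j,\Pi)=\mathrm{MI}\big(\chi_t;\mathcal F_{\Pi\cup\{j\}}\mid\mathcal F_\Pi\big).
$$

When indices are added to $\Pi$ one at a time, these terms sum to at most the entropy of $\chi_t$. With $\epsilon=1-e^{-\ell_t}$, that entropy is at most $\epsilon\log(e/\epsilon)\le\ell_t\log T+1/T$. Its sum over the window is at most $u\log T$.

Add $\bar k=\lceil e^{3u}\log T\rceil\le N/2$ indices in uniformly random order. Averaging over the order and the step shows that some $\Pi$ with $|\Pi|<\bar k$ satisfies

$$
\operatorname*{avg}_{j\notin\Pi}\ \sum_tc_t(j,\Pi)\le ue^{-3u}. \tag{11}
$$

Fix this $\Pi$.

*Comparison with resampled founders.* Given $\mathcal F_\Pi$, redraw each founder independently from the initial law conditioned on its own pinned alleles. Transmit the redrawn genotypes through the same masks, and let $\nu_S$ be the resulting conditional law of $x_S$. For $S\subseteq S_j$ with $j\notin\Pi$, put

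$$
J_t(S)=\mathbb E_{P_t}D\big(P_t(x_S\in\cdot\mid\mathcal F_\Pi)\,\|\,\nu_S\big).
$$

Then $J_0=0$ and $J_t(\emptyset)=0$.

Under $Q_t$, both conditional laws factor over the parents. The corresponding mean divergence is therefore $\mathbb E_A[J_{t-1}(S\cap A)+J_{t-1}(S\setminus A)]$. Conditioning further on $\chi_t$ increases it by $\mathrm{MI}(\chi_t;x_S\mid\mathcal F_\Pi)\le c_t(j,\Pi)$. Keeping only the contribution of the survivors gives

$$
e^{-\ell_t}J_t(S)\le\mathbb E_A[J_{t-1}(S\cap A)+J_{t-1}(S\setminus A)]+c_t(j,\Pi).
$$

By induction, $J_t(S)\le|S|e^{L_t}\sum_{t'\le t}c_{t'}(j,\Pi)$. Eq. 11 now gives

$$
\operatorname*{avg}_{j\notin\Pi}\ \max_tJ_t(S_j)\le ue^{-11u/4}. \tag{12}
$$

*Repairing the founders.* Let $y$ denote a founder's pinned alleles. Its entropy is at most $\bar ks$. For each value of $y$, apply Lemma 1 to the initial law conditioned on $y$, with $\lambda=-\log\Pr(y)$. This defines $v\in\{0,1\}^n$ such that $x-v$ is $((1+\gamma)b,(1+\gamma)\kappa)$-diffuse given $y$, and

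$$
\mathbb E_0|v|\le4bu^2(1+\bar ks)\le e^{4u}\log T. \tag{13}
$$

Redraw $v$ together with $x$ for each founder. In the resampled individual, define $\xi'$ as $\xi_{S_j}$ with $x-v$ in place of $x$. The redrawn founders are independent given $\mathcal F_\Pi$, so $\mathbb Ee^{\xi'}\le1$.

The replacement changes the value with probability at most $\mathbb Ev(S_j)$. This is at most $e^{u/8}\mathbb E_0v(S_j)$, because $\mathbb E[v_i\mid y]$ is a heritable nonnegative label. By Pinsker's inequality, at every time the law of $\xi_{S_j}$ is within

$$
\sqrt{\max\nolimits_tJ_t(S_j)/2}+e^{u/8}\,\mathbb E_0v(S_j)
$$

of the law of such a $\xi'$. By Eqs. 12 and 13 and disjointness, the average of this bound over $j\notin\Pi$ is at most $\sqrt u\,e^{-11u/8}+2e^{-15u/8}<e^{-u}$. Some $S_j$ is therefore regular, a contradiction. ∎

**D.2. One window multiplies the block size by a constant.**

**Lemma 6.** *At the end of the window, $x$ is $(16b,\ (1+\gamma)|\kappa|+\gamma n)$-diffuse.*

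*Proof.* Take $U$ from Lemma 5. Put $\theta_t=1/4-L_t/u\in[1/8,1/4]$ and $\delta=4e^{-u/2}$. We claim that every nonempty $S\subseteq U^c$ with $|S|\le s$ satisfies

$$
G_t(S):=\mathbb E_t[e^{\theta_t\xi_S};\xi_S>u]\le(2|S|-1)\delta. \tag{14}
$$

Initially $\mathbb E_0e^{\xi_S}\le1$, so $G_0(S)\le e^{-3u/4}\le\delta$.

Consider recombination at a fixed exponent $\theta\in[1/8,1/4]$. A mask that does not split $S$ changes nothing. Otherwise $\xi_S=\xi+\eta$, where $\xi$ and $\eta$ are independent and come from regular sets. Regularity gives

$$
\mathbb E[e^{\theta\xi};\xi\le u]\le1+e^{-3u/4},\qquad\Pr(\xi+\eta>u)\le3e^{-u},
$$

and the first bound also holds for $\eta$.

Let $G$ and $G'$ be the quantities in Eq. 14 for the two parts. Each is at most $2s\delta\le8e^{-3u/8}$. Splitting according to which of $\xi$ and $\eta$ exceed $u$ gives

$$
\mathbb E[e^{\theta(\xi+\eta)};\xi+\eta>u]\le(G+G')(1+e^{-3u/4})+GG'+3e^{-u/2}\le G+G'+\delta .
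$$

Thus recombination preserves Eq. 14. Selection with load $\ell$ multiplies probabilities by at most $e^\ell$. Lowering $\theta$ by $\ell/u$ divides the integrand by at least $e^\ell$ on $\{\xi_S>u\}$. This proves the claim.

Combining Eq. 14 with regularity and Jensen's inequality gives $\mathbb E_te^{\xi_S/8}\le e^{2\delta|S|}$ for these sets at all times. Induction on $t$ then gives, for every $S\subseteq U^c$,

$$
\mathbb E_te^{\xi_S/8}\le\exp\big((2\delta+L_t/s)|S|\big).
$$

Indeed, recombination preserves this bound. It is already known for $|S|\le s$, and for $|S|>s$ selection contributes a factor of at most $e^{\ell}\le e^{\ell|S|/s}$.

Since $x_i\le1$, the final genotype is $(8(1+\gamma)b,\kappa')$-diffuse, where

$$
\kappa_i'=(1+\gamma)\kappa_i+16b\Big(2\delta+\frac{u}{8s}\Big)+\mathbf 1_{\{i\in U\}}.
$$

The last two terms, summed over loci, are $O(nue^{-u/16})\le\gamma n$. ∎

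**D.3. Conclusion.** In linkage equilibrium with favored frequencies at most $1/2$, the genotype is $(1,5n/8)$-diffuse, because $(1+e)/2\le e^{5/8}$.

Put $w=\lfloor u/45\rfloor$, and suppose that $L\le wu/8$. Cut the history into $w$ windows of load at most $u/8$. Since $16^w\le e^{u/16}$, Lemma 6 applies to each in turn. The final mean number of favored alleles is at most

$$
(1+\gamma)^w\big(\tfrac58+w\gamma\big)n<\tfrac34n .
$$

Reaching mean frequency $3/4$ therefore requires $L>wu/8\ge c\log^2(n/\log T)$. ∎
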